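# Motion Planning for Unit-Ball Robots with Revolving Areas: A Dimension-Free Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ labeled unit-ball robots among obstacles in $\mathbb{R}^d$, $d\ge2$, whose $2m$ distinct start and target positions have revolving areas in the sense of Solomon and Halperin. We ask how the extra travel needed to avoid collisions between robots grows with the dimension, and we show that it does not grow. Any obstacle-avoiding paths of total length $L$ can be turned into a collision-free plan of total length at most $CL$, where $C$ is an absolute (and very large) constant. Given the revolving areas, and paths made of segments and circular arcs, the plan is computed in expected time polynomial in $d$, $m$ and the number of pieces. A deterministic variant gives length $O(dL)$. The idea is to let each robot wait near the midpoint between its position and the center of its revolving area. Plans in which the robots wait at their start or target positions, as in the earlier algorithms, can be $\Omega(m)$ times longer than optimal already for $d=O(\log m)$. Finally, we show that the bound fails for cube robots: there are solvable inputs with cubic revolving areas for which every plan is $\Omega((4/3)^d)$ times longer than the sum of the shortest paths.

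## 1 Introduction

In multi-robot motion planning, several robots have to reach prescribed targets without hitting the obstacles or one another. The total length of any solution is at least $L^*$, the sum of the lengths of the shortest paths that the robots would take if each were alone. The ratio between the optimal total length and $L^*$ measures the price of sharing the workspace.

We study this price for unit balls that have some room to maneuver near their start and target positions. Our question is how it depends on the dimension.

### 1.1 Previous Work

Without assumptions on the input, deciding whether a solution exists is PSPACE-hard even for unit discs in a polygon with holes [1]. Solomon and Halperin [10] introduced *revolving areas*: every start or target position lies in a ball of radius 2 that is free of obstacles and of the other start and target positions. They showed that in any fixed dimension the robots can then travel one after another, while the waiting robots give way inside their revolving areas. For discs among obstacles of complexity $n$, their plan has total length $O(L^*+nm+m^2)$.

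The closest result to ours is by Agarwal, Geft, Halperin and Taylor [2]. They obtained total length $O(L^*)$ in the plane by moving a waiting robot only as much as necessary. They also proved that minimizing the total length is APX-hard for *weakly monotone* plans, in which at most one robot at a time is outside its revolving areas. Farhana, Filtser and Goldshtein [4] studied weaker separation assumptions in the plane. They also move robots that are not themselves in the way, and they obtain an $O(m)$-approximation for labeled discs that may touch each other but whose start and target positions are at distance at least 2 from the obstacles.

Bounds for revolving areas have relied on the fact that only $O(1)$ of them lie near any point. This constant is exponential in $d$. We are not aware of earlier work on whether such a dependence is necessary.

We use classical estimates for sphere packings [3,7,9,11]. One step of our proof produces a *multiple packing*, the Euclidean form of a list-decodable code [12], by randomly perturbing a given packing. In a similar spirit, Rudra and Wootters [8] used random puncturing to make given codes list-decodable beyond the Johnson bound.

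### 1.2 Contribution

We show that for unit balls with revolving areas, the optimal total length is at most $CL^*$ for an absolute constant $C$ (Theorem 2). Our algorithm takes the revolving areas and one path per robot as input, and it produces a weakly monotone plan. If the input paths are within a factor $\beta$ of shortest, the plan is an $O(\beta)$-approximation, uniformly in $d$.

The proof has three steps. First, we observe that the midpoints between the positions and the centers of their revolving areas are at least $2\sqrt2$ apart. This is precisely the separation at which the number of points in an open ball of radius 2 drops from exponential to at most $d+1$. Second, we design a retraction in which each robot that gives way to the traveling robot displaces at most 50 others, and these displace no further robots. This gives the ratio $O(d)$. Third, we show that a small random perturbation of the midpoints replaces $d+1$ by a constant (Theorem 1).

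Two constructions complement the result. The algorithms of [2,10] return the waiting robots to their start or target positions, and every plan that does so can be $\Omega(m)$ times longer than optimal in dimension $O(\log m)$ (Theorem 3). For cube robots with cubic revolving areas, the price is exponential in $d$ for plans of any kind (Theorem 4).

**Remark.** We do not optimize constants, and ours are far too large for practical use. The random perturbation improves on our $O(d)$ bound only in very high dimension, and we claim no improvement over [2] in the plane.

## 2 Algorithmic Framework

### 2.1 Preliminaries and Assumptions

The robots $r_1,\dots,r_m$ are open unit balls in a workspace $\mathcal W\subseteq\mathbb R^d$, $d\ge2$. The position of a robot is its center, so two robots collide when their positions are less than 2 apart. A position is *free* if the robot placed there is contained in $\mathcal W$. A *plan* is a simultaneous continuous motion through free positions, without collisions, that takes every $r_i$ from its start $s_i$ to its target $t_i$. Its *total length* is the sum of the distances traveled.

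We assume that the $2m$ start and target positions are distinct, and we call them *sites*. As in [10], every site $z$ has a *revolving area*: an open ball of radius 2 that is contained in $\mathcal W$, contains the unit ball around $z$, and misses the unit balls around the other sites. Its center $c_z$ therefore satisfies

$$\|z-c_z\|\le1,\qquad \|y-c_z\|\ge3\quad\text{for every site } y\ne z. \tag{1}$$

Revolving areas may overlap. By (1), any two sites are at least 2 apart, and so are any two centers. The *core* $\mathcal C_z$ is the open unit ball around $c_z$. The cores are pairwise disjoint, and their closures consist of free positions. The *midpoint* of $z$ is $p_z:=(z+c_z)/2$.

For distinct sites $y,z$, write $D:=\|c_y-c_z\|$ and define

$$h_{zy}(w):=\frac{\|w-c_y\|^2-\|w-c_z\|^2}{2D}.$$

This is the signed distance of $w$ from the bisector of $c_y$ and $c_z$, positive on the side of $c_z$. The function $h_{zy}$ is affine and 1-Lipschitz, and $h_{yz}=-h_{zy}$. Hence for all points $w,w'$,

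$$\|w-w'\|\ge h_{zy}(w)+h_{yz}(w'). \tag{2}$$

The following lemma is the reason for considering midpoints.

**Lemma 1.** *For distinct sites $y,z$ we have $h_{zy}(c_z)=D/2\ge1$, $\;h_{zy}(z)\ge\max\{4/D,1\}$ and $h_{zy}(p_z)\ge\sqrt2$. In particular, $\|p_y-p_z\|\ge2\sqrt2$.*

*Proof.* The first claim is immediate. By (1), $h_{zy}(z)\ge(9-1)/(2D)=4/D$, which is at least 1 when $D\le4$. When $D>4$, we have $h_{zy}(z)\ge D/2-1>1$. Averaging gives $h_{zy}(p_z)\ge\frac12(D/2+4/D)\ge\sqrt2$. The last claim follows from (2). ∎

We count midpoints using the following classical bounds [3,7].

**Lemma 2.** *Suppose that $p_1,\dots,p_N\in\mathbb R^d$ are pairwise at least $2\sqrt2$ apart, and let $x\in\mathbb R^d$.*

*(a) If $\|p_j-x\|<2$ for all $j$, then $N\le d+1$.*

*(b) If $\|p_j-x\|^2\le4-\delta$ for all $j$, where $\delta>0$, then $N\le4/\delta$.*

*Proof.* In (a) the vectors $p_j-x$ have pairwise negative inner products, and $\mathbb R^d$ contains at most $d+1$ such vectors. For (b), rearrange

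$$8N(N-1)\le\sum_{j,l}\|p_j-p_l\|^2\le2N\sum_j\|p_j-x\|^2\le2N^2(4-\delta).\qquad∎$$

### 2.2 Algorithm Overview

Throughout the paper, $\varepsilon:=1/100$.

**Definition 1.** *A* parking spot *for a site $z$ is a point $q_z$ with $\|q_z-p_z\|\le\varepsilon$. Given one spot for each site, the* ply *of a point $x$ is the number of spots at distance less than 2 from $x$.*

The algorithm first moves every robot to the spot of its start position. The robots then travel, one at a time, to the spots of their targets. The positions of the waiting robots are a function of the position of the *traveler*, and their total speed is bounded in terms of its ply. We define this function in Section 2.3 and the path of the traveler in Section 2.4. In Section 3 we choose spots for which the ply is small.

Let $J_z$ be the segment $[q_z,z]$. It lies in the closure of $\mathcal C_z$, and its length is at most $0.51$. Also $\|q_z-c_z\|\le0.51$. By Lemma 1, $h_{zy}(q_z)\ge1.4$ for $y\ne z$. Moreover, every $\xi\in J_y$ satisfies

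$$h_{yz}(\xi)\ge1,\qquad h_{yz}(\xi)+h_{zy}(q_z)\ge2.4,\qquad h_{yz}(\xi)+h_{zy}(c_z)\ge2.4. \tag{3}$$

It suffices to check (3) at the endpoints of $J_y$; the last inequality at $\xi=y$ follows from $4/D+D/2\ge2\sqrt2$. In particular, $\operatorname{dist}(J_y,J_z)\ge2$ and $\operatorname{dist}(J_y,q_z)\ge2.4$.

### 2.3 Retraction

In this section $Z$ is the set of sites occupied by the waiting robots. The traveler is at a point $x$ that lies in no core $\mathcal C_z$ with $z\in Z$. For $z\in Z$, the *retraction point* of [10] is

$$\rho_z(x):=c_z+\frac{c_z-x}{\|c_z-x\|}.$$

Let $I_z(x)$ be the segment $[q_z,\rho_z(x)]$. It lies in the closure of $\mathcal C_z$.

A robot that is in the way of the traveler will move along $I_z(x)$. The next lemma shows that in doing so it can only disturb robots that are well clear of the traveler.

**Lemma 3.** *Let $y,z\in Z$ be distinct.*

*(a) If $\|x-q_y\|<2$, then $h_{zy}\ge1$ on $I_z(x)$.*

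*(b) If $\operatorname{dist}(I_z(x),J_y)<2.4$, then $\operatorname{dist}(x,J_y)\ge2.4$.*

*Proof.* The center $c_z$ lies between $x$ and $\rho_z(x)$. Therefore at least one of $h_{zy}(x)$ and $h_{zy}(\rho_z(x))$ is at least $h_{zy}(c_z)$.

In (a), inequality (2) gives $h_{zy}(x)<2-1.4<h_{zy}(c_z)$. So $h_{zy}(\rho_z(x))\ge h_{zy}(c_z)\ge1$, and $h_{zy}\ge1$ at both ends of $I_z(x)$.

In (b), if $h_{zy}(\rho_z(x))\ge h_{zy}(c_z)$, then (2) and (3) give $\operatorname{dist}(I_z(x),J_y)\ge2.4$, contrary to the assumption. Hence $h_{zy}(x)\ge h_{zy}(c_z)$, and the claim follows from (2) and (3). ∎

We now specify where the waiting robots go. A robot that the traveler would hit moves toward its retraction point. A robot that is threatened by such a robot moves toward its site. Write $\operatorname{clip}(t):=\min\{1,\max\{0,t\}\}$.

**Definition 2.** *For $y\in Z$, let*

$$\begin{aligned}
\lambda_y(x)&:=\operatorname{clip}\big(3(2-\|x-q_y\|)\big),\\
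w_y(x)&:=q_y+\lambda_y(x)\,(\rho_y(x)-q_y),\\
\mu_y(x)&:=\max_{z\in Z\setminus\{y\}}\operatorname{clip}\big(100\,(2.01-\operatorname{dist}(w_z(x),J_y))\big),
\end{aligned}$$

*where an empty maximum is 0. The robot of $y$ is placed at*

$$\Phi_y(x):=w_y(x)+\mu_y(x)\,(y-q_y).$$

*We call $y$* active *if $\lambda_y(x)>0$, that is, if $\|x-q_y\|<2$.*

Suppose that $z$ contributes a positive term to $\mu_y(x)$. Then $z$ is active, since $\operatorname{dist}(q_z,J_y)\ge2.4$. By Lemma 3(b), $\operatorname{dist}(x,J_y)\ge2.4$, so $y$ is not active. Thus $\Phi_y(x)=w_y(x)\in I_y(x)$ if $y$ is active, and $\Phi_y(x)\in J_y$ otherwise. In both cases the robot is inside its revolving area. If no site is active, all waiting robots are at their spots.

**Proposition 1.** *The points $x$ and $\Phi_y(x)$, $y\in Z$, are pairwise at least 2 apart.*

*Proof.* We first compare $\Phi_y(x)$ with $x$. If $y$ is not active, then either $\Phi_y(x)=q_y$ or $\operatorname{dist}(x,J_y)\ge2.4$, and there is no collision.

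Let $y$ be active, and put $a:=\|c_y-x\|\ge1$. If $\lambda_y(x)=1$, the distance is $a+1\ge2$. Otherwise let $e:=\rho_y(x)-c_y$ and $u:=q_y-c_y$, so that $\|e\|=1$ and $q_y-x=ae+u$. Then

$$\langle e-u,\,ae+u\rangle=a-(a-1)\langle e,u\rangle-\|u\|^2\ge(1-\|u\|)(a+\|u\|)\ge0.49\,\|q_y-x\|.$$

So the component of $w_y(x)-x$ in the direction of $q_y-x$ is at least $\|q_y-x\|+0.49\,\lambda_y(x)$. Since $\lambda_y(x)=3(2-\|q_y-x\|)$, this is at least 2.

Next, consider two distinct sites $y,z\in Z$.

(i) *Neither is active.* The robots lie on $J_y$ and $J_z$, which are at least 2 apart.

(ii) *Both are active.* By Lemma 3(a), $h_{zy}(\Phi_z(x))\ge1$ and $h_{yz}(\Phi_y(x))\ge1$. Apply (2).

(iii) *$z$ is active and $y$ is not.* If $\operatorname{dist}(w_z(x),J_y)\ge2$, we are done. Otherwise $\mu_y(x)=1$, so $\Phi_y(x)=y$. By (1), $y$ is at distance at least 2 from the whole of $\mathcal C_z$. ∎

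We next show that an active robot disturbs only a bounded number of others, in any dimension.

**Lemma 4.** *Let $w$ lie in the closure of $\mathcal C_z$. At most 50 sites $y\ne z$ satisfy $\operatorname{dist}(w,J_y)<2.01$.*

*Proof.* Place the origin at $c_z$, so that $\|w\|\le1$. For such a site $y$ there is a point $\xi\in[p_y,y]$ with $\|\xi-w\|\le2.02$. Let $s:=\|\xi-p_y\|\le1/2$. Then $\|y-\xi\|\le1/2-s$, and (1) gives $\|\xi\|\ge2.5+s$. Therefore

$$\|\xi-2w\|^2=2\|\xi-w\|^2+2\|w\|^2-\|\xi\|^2\le3.92-5s\le\big(\sqrt{3.92}-s\big)^2.$$

Hence $\|p_y-2w\|^2\le3.92$. By Lemmas 1 and 2(b), there are at most $4/0.08=50$ such midpoints. ∎

**Proposition 2.** *Suppose that the traveler follows a path of length $\ell$ that avoids the occupied cores, and that every point of the path has ply at most $K$. Then the waiting robots move continuously, at most $51K$ of them are away from their spots at any moment, and together they travel at most $15306K\ell$.*

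*Proof.* Let the traveler move at unit speed. Since $\|x-c_y\|\ge1$, the point $\rho_y(x)$ has speed at most 1. The number $\lambda_y(x)$ changes at rate at most 3, and $I_y(x)$ has length at most $1.51$. Thus $w_y(x)$ has speed at most 6. Consequently $\mu_y(x)$ changes at rate at most 600, and $\mu_y(x)(y-q_y)$ has speed at most 306. In particular, all motions are Lipschitz.

At any moment at most $K$ sites are active, and their robots have speed at most 6. By Lemma 4, at most $50K$ sites have $\mu_y(x)>0$, and their robots have speed at most 306. The other robots are at their spots, and a Lipschitz function has derivative zero almost everywhere on a level set. So the sum of the speeds is at most $6K+306\cdot50K$ almost everywhere. ∎

### 2.4 Constructing a New Path

Let $\gamma_i$ be a rectifiable free path from $s_i$ to $t_i$, of length $|\gamma_i|$. The sites occupied while $r_i$ travels are $Z_i:=\{t_j:j<i\}\cup\{s_j:j>i\}$.

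Extend $\gamma_i$ by the segments $J_{s_i}$ and $J_{t_i}$, so that it runs from $q_{s_i}$ to $q_{t_i}$. Then apply the detours of [10]. Follow the path until it is about to enter a core $\mathcal C_z$ with $z\in Z_i$. Go along a shortest arc of $\partial\mathcal C_z$ to the last point of the path in the closure of $\mathcal C_z$, and continue from there in the same way. Each core is handled at most once. Denote the result by $\gamma_i'$.

**Lemma 5.** *The path $\gamma_i'$ is free, avoids $\mathcal C_z$ for all $z\in Z_i$, and has length at most $2.4\,|\gamma_i|$.*

*Proof.* The added segments and arcs lie in closures of cores, so they are free. The cores are open and disjoint, so an arc on the boundary of one core meets no core. Each arc is at most $\pi/2$ times as long as its chord, and hence as the subpath it replaces. Since $|\gamma_i|\ge2$, we get $|\gamma_i'|\le\frac\pi2(|\gamma_i|+1.02)\le2.4\,|\gamma_i|$. ∎

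### 2.5 The Algorithm

Given the spots, the plan has three stages.

1. Every robot $r_i$ moves along $J_{s_i}$ to $q_{s_i}$.
2. For $i=1,\dots,m$, robot $r_i$ follows $\gamma_i'$. While it is at $x$, the robot of each $y\in Z_i$ is at $\Phi_y(x)$, computed with $Z=Z_i$.
3. Every robot $r_i$ moves along $J_{t_i}$ to $t_i$.

The first and last stages are collision-free by (3), and the second is collision-free by Proposition 1. Distinct spots are at least $2.8$ apart, so no site is active when a turn begins or ends. Hence the pieces join into one continuous motion.

The spots and the paths $\gamma_i'$ form the output of the algorithm. They determine the position of every robot through Definition 2.

## 3 Finding Parking Spots

### 3.1 Midpoints

The simplest choice is $q_z=p_z$. By Lemmas 1 and 2(a), every point then has ply at most $d+1$.

This is almost tight. Take $d$ centers at the vertices of a regular simplex of edge length $2\sqrt2$ in a horizontal hyperplane, and put each site one unit above its center. Then (1) holds, and the $d$ midpoints lie on a sphere of radius $2\sqrt{1-1/d}<2$.

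### 3.2 Perturbed Midpoints

To remove the dependence on $d$, we set

$$q_z:=p_z+\varepsilon g_z,$$

where the $g_z$ are independent and uniform in $\{\pm1/\sqrt d\}^d$. The perturbation tends to push a midpoint away from any fixed point. However, exponentially many midpoints may lie just outside a given ball of radius 2, and we must show that few of them fall in.

We need a bound on spherical codes whose exponent is nearly quadratic in the largest inner product. Sharper bounds of this kind are known [5]. To keep the constants explicit, we include a proof by the moment method of Sidelnikov [9] and Welch [11].

**Lemma 6.** *Let $0<\alpha\le1/10$. If $N$ unit vectors in $\mathbb R^d$ have pairwise inner products at most $\alpha$, then $N\le\alpha^{-(26\alpha^2d+3)}$.*

*Proof.* Let $k:=\lceil13\alpha^2d\rceil$. Denote the vectors by $v_1,\dots,v_N$, and let $t:=\langle v_j,v_l\rangle$ for independent uniform indices $j,l$. The matrix $(\langle v_j,v_l\rangle^k)_{j,l}$ is positive semidefinite, has trace $N$, and has rank at most

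$$\binom{d+k-1}{k}\le\Big(e+\frac{e}{13\alpha^2}\Big)^k\le(2\alpha)^{-2k}.$$

The sum of its squared entries is at least its squared trace divided by its rank. So $\mathbb E\,t^{2k}\ge(2\alpha)^{2k}$, and by Jensen's inequality $\mathbb E\,|t|^{2k+1}\ge(2\alpha)^{2k+1}$.

On the other hand, $\mathbb E\,t^{2k+1}=\big\|\frac1N\sum_jv_j^{\otimes(2k+1)}\big\|^2\ge0$. Hence

$$\mathbb E\,|t|^{2k+1}\le2\,\mathbb E\max\{t,0\}^{2k+1}\le2/N+2\alpha^{2k+1}.$$

The two estimates give $N\le\alpha^{-(2k+1)}$, and $2k+1\le26\alpha^2d+3$. ∎

We say that a point $x$ *catches* a site $z$ if $\|q_z-x\|^2\le4+\varepsilon^2/4$. Let $K_0:=10^{15}$.

**Lemma 7.** *A fixed point $x$ catches more than $K_0$ sites with probability at most $e^{-17d}$.*

*Proof.* Put $\tau_z:=\|p_z-x\|^2-4$. Only sites with $\tau_z<0.1$ can be caught, and we disregard the others. By Lemma 2(b), at most $16/\varepsilon^2=160000$ sites have $\tau_z\le-\varepsilon^2/4$. We divide the remaining sites into shells. For $j\ge1$, shell $j$ consists of the sites with

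$$j\varepsilon^2/2<\tau_z+3\varepsilon^2/4\le(j+1)\varepsilon^2/2.$$

*The size of a shell.* Let $\alpha_j:=j\varepsilon^2/4$, which is less than $1/10$ if shell $j$ is nonempty. For two sites $y,z$ in shell $j$, Lemma 1 gives

$$\langle p_y-x,\,p_z-x\rangle\le(\tau_y+\tau_z)/2\le j\varepsilon^2/2.$$

The product of the norms of these two vectors exceeds 2, so their directions have inner product at most $\alpha_j$. By Lemma 6, the size of the shell is at most

$$\alpha_j^{-3}\exp\Big(\tfrac{26}{16}\,j^2\varepsilon^4d\,\ln(4/\varepsilon^2)\Big)\le\alpha_j^{-3}\exp\big(j^2\varepsilon^2d/320\big).$$

Here we used $\frac{26}{16}\varepsilon^2\ln(4/\varepsilon^2)<0.0018<1/320$.

*The probability of being caught.* We have $\|q_z-x\|^2=4+\tau_z+\varepsilon^2+2\varepsilon\langle p_z-x,g_z\rangle$. So a site in shell $j$ is caught only if $\langle p_z-x,g_z\rangle<-j\varepsilon/4$. Since $\|p_z-x\|^2<5$, Hoeffding's inequality bounds the probability of this event by $\exp(-j^2\varepsilon^2d/160)$.

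It follows that the expected number of caught sites in all the shells is

$$M\le\sum_{j\ge1}\frac{(4/\varepsilon^2)^3}{j^3}\,e^{-\varepsilon^2d/320}\le10^{14}\,e^{-\varepsilon^2d/320}.$$

Different sites are caught independently. With $K_1:=3\cdot10^{14}$, the probability that at least $K_1$ sites in the shells are caught is therefore at most

$$(eM/K_1)^{K_1}\le e^{-K_1\varepsilon^2d/320}\le e^{-17d}.$$

Finally, $K_1+160000\le K_0$. ∎

To handle all points at once we use the algorithmic local lemma of Moser and Tardos [6], in the following form. Consider finitely many events determined by independent random variables. Suppose that each event shares variables with at most $\Delta$ others and has probability at most $1/(e(\Delta+1))$. Start with random values, and repeatedly resample the variables of an occurring event, chosen by any rule. Then no event occurs after an expected number of resamplings that is at most the number of events divided by $\Delta$.

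**Theorem 1.** *Every finite set of points in $\mathbb R^d$ that are pairwise at least $2\sqrt2$ apart can be perturbed, moving each point by at most $1/100$, so that every open ball of radius 2 contains at most $K_0$ points. In particular, there are parking spots for which every point has ply at most $K_0$.*

*Proof.* Lemma 7 uses only the separation of the midpoints, so we keep its notation. Let $\theta:=\varepsilon^2/10$, and consider the grid $(\theta/\sqrt d)\,\mathbb Z^d$. Every point is within $\theta/2$ of a grid point, and $(2+\theta/2)^2\le4+\varepsilon^2/4$. So if a point has ply greater than $K_0$, then its nearest grid point catches more than $K_0$ sites.

For each grid point $x$ within distance 3 of some midpoint, let $E_x$ be the event that $x$ catches more than $K_0$ sites. This event is determined by the variables $g_z$ with $\|p_z-x\|\le3$. Thus events that share a variable belong to grid points at most 6 apart.

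The grid cells centered in a ball of radius 6 fit in a ball of radius 7, whose volume is at most $7^d(2\pi e/d)^{d/2}$. Their number is therefore at most $(7\sqrt{2\pi e}/\theta)^d\le e^{15d}=:\Delta$. Since $e(\Delta+1)\le e^{17d}$, Lemma 7 and the local lemma give an outcome in which no event $E_x$ occurs. ∎

Theorem 1 implies that sphere packings have density $O(2^{-d/2})$. This is weaker than the known bounds [5,9], but stronger than Blichfeldt's $O(d\,2^{-d/2})$ [3], which explains why the proof needs more than Lemma 2.

## 4 General Analysis

We measure running time in the real RAM model with square roots and rounding.

**Theorem 2.** *Let $d\ge2$, and consider $m$ unit-ball robots in $\mathbb R^d$ whose $2m$ distinct start and target positions have revolving areas. Let $\gamma_1,\dots,\gamma_m$ be free paths for the individual robots, of total length $L$. Then there is a weakly monotone plan of total length at most*

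$$4\cdot10^4\,KL,\qquad\text{where } K=\min\{d+1,\,K_0\}.$$

*In particular, the optimal total length is at most an absolute constant times $L^*$.*

*If the revolving areas are given and the paths consist of $k$ segments and circular arcs, such a plan can be computed in expected time polynomial in $d$, $m$ and $k$. With $K=d+1$ the algorithm is deterministic.*

*Proof.* Use the midpoints or the spots of Theorem 1, so that every point has ply at most $K$. By Proposition 2 and Lemma 5, the turn of $r_i$ costs at most $2.4\,(1+15306K)\,|\gamma_i|$. The first and last stages together cost at most $1.02m\le0.51L$. Summing gives the bound.

Given the spots, the paths $\gamma_i'$ are obtained by intersecting segments and circles with spheres and sorting the intersection points. They have $k+O(m^2)$ pieces in total. This proves the claim for $K=d+1$.

For $K=K_0$, note that the analysis uses the ply only at points of the paths $\gamma_i'$. We draw random spots, construct the paths, and test the ply along them. On each piece, the points at distance less than 2 from a given spot form $O(1)$ intervals, so the largest ply is found by sorting their endpoints. If it is at most $K_0$ on all pieces, we stop. Otherwise we round a point of ply greater than $K_0$ to its nearest grid point $x$. The event $E_x$ occurs, so we resample its variables and repeat.

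This is an initial part of a run of the Moser–Tardos procedure. There are at most $2m\Delta$ events, so the expected number of resamplings is at most $2m$. ∎

The bound holds for every order of the robots, and the cost of each turn is bounded in terms of the path of its own traveler.

## 5 Constructions of Bad Inputs

### 5.1 Waiting at the Start and Target Positions

Call a plan *homing* if it consists of $m$ turns, one for each robot, with the following property. In its turn a robot goes from its start to its target, and every other robot begins and ends that turn at one of its own two sites. The plans of [2,10] are homing. We show that no choice of paths, order or retraction makes such plans short in high dimension.

**Theorem 3.** *For every even $m$ with $2\le m\le e^{(d-1)/64}$, there is an input of $m$ unit-ball robots with revolving areas among polyhedral obstacles in $\mathbb R^d$ for which every homing plan has total length at least $mL^*/360$. Hence every homing plan is $\Omega(m)$ times longer than an optimal plan.*

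*Proof.* Write $m=2N$ and $n=d-1$, and note that $n>36$. Two random vectors in $\{\pm1/\sqrt n\}^n$ have inner product greater than $1/4$ with probability at most $e^{-n/32}$. By a union bound, there are such vectors $v_1,\dots,v_{2N}$ with pairwise inner products at most $1/4$.

Denote points by $(w,h)\in\mathbb R^n\times\mathbb R$. The obstacles are two *walls*, which together form the set $\{\|w\|_\infty\ge1,\ 3\le|h|\le4\}$, and $2n$ *rods*. Each rod is a thin box that contains one of the segments $\{\pm e_l\}\times[-3,3]$, lies within distance $0.01$ of it, and is contained in $\{\|w\|_\infty\ge1\}$.

For $j=1,\dots,N$ there are two robots.

- A *bystander* goes from $(1.9v_j,0)$ to $(1.9v_{N+j},0)$. The revolving area of a site $(1.9v,0)$ is centered at $(2.9v,0)$.
- A *runner* goes from $(5v_j,-7)$ to $(5v_j,7)$. Its revolving areas are centered at its sites.

For $j\ne l$ we have $\|1.9v_j-2.9v_l\|^2\ge12.02-11.02/4>9$. The runners' sites are more than 3 away from all other sites and centers, and every center is more than 2 away from the obstacles. So these are valid revolving areas.

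A runner has a free path of length 24 that uses the axis $w=0$. A bystander has a free path of length less than 12, which goes out radially to distance $2.9$, follows a great circle, and comes back. Thus $L^*\le36N$.

We claim that every runner passes through the origin. A free position with $h=-3$ has $w=0$, because of the wall. A free position with $|h|\le3$ satisfies $\|w\pm e_l\|\ge1$ for all $l$, and so $\|w\|^2\ge2\|w\|_\infty\ge2\|w\|/\sqrt n$. Hence either $w=0$ or $\|w\|\ge2/\sqrt n$. By continuity, the runner stays on the axis between its last visit to $h=-3$ before reaching $h=0$ and the moment it reaches $h=0$.

At that moment every bystander is at distance at least 2 from the origin. At the beginning and end of the turn, it is at distance $1.9$. So each of the $N$ turns of the runners costs at least $0.2N$, and the total is at least $0.2N^2\ge mL^*/360$. The last claim follows from Theorem 2. ∎

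### 5.2 Cube Robots

The definition of a revolving area makes sense in any norm. In the maximum norm, the robots are translating open cubes of side 2, and the revolving areas are open cubes of side 4. We still measure Euclidean lengths. Here no dimension-free bound is possible.

**Theorem 4.** *For every $d\ge5$ there is a solvable input of cube robots in a polyhedral workspace in $\mathbb R^d$, with revolving areas centered at the sites, for which every plan has total length $\Omega((4/3)^d)\cdot L^*$.*

*Proof.* Let $n:=d-4$ and $Q:=[-1,1]^d$. Denote points by $(\xi,v)$, where $\xi=(u,w)\in\mathbb R^2\times\mathbb R^n$ and $v\in\mathbb R^2$. We confine many robots to a hall, and force one runner to sweep the hall repeatedly.

*The hall.* Let $H:=[-1,1]^2\times[-1,10]^n$. The hall is the box $(H\times[-1,1]^2)+Q$. It contains the $4^n$ sites with $u=v=0$ and $w\in\{0,3,6,9\}^n$, together with their revolving areas. The sites with $w_1\in\{0,6\}$ are the starts of $N=4^n/2$ bystanders. The target of a bystander is obtained by adding 3 to $w_1$.

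*The track.* The *checkpoints* are the points $\xi$ with $u\in\{\pm1.5\}^2$ and $w\in\{0.8,4.5,8.2\}^n$. Every point of $H$ is within $\ell_\infty$-distance $1.85$ of a checkpoint.

Let $w^*:=(-5,0.8,\dots,0.8)$. A *lap* starts at $u=(1.5,1.5)$, $w=w^*$, and repeats the following four times. With $u$ fixed, it goes from $w^*$ along a Hamiltonian path of the grid $\{0.8,4.5,8.2\}^n$ and returns the same way. Then, with $w=w^*$, it moves $u$ to the next corner of the square $[-1.5,1.5]^2$. A lap is closed, visits all the checkpoints, and has length $O(3^n)$.

Let $\xi(\tau)$, $0\le\tau\le1/2$, be a piecewise-linear parametrization of the following curve. It comes parallel to the $w_1$-axis from $w_1=-30$ to the start of the lap, performs $R:=2^n$ laps, and leaves parallel to the $w_1$-axis until $w_1=30$. Every point $\xi(\tau)$ has $\|u\|_\infty=1.5$, and at least two of its coordinates lie outside the corresponding ranges of $H$. The *track* is

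$$\Gamma(\tau):=\big(\xi(\tau),(\tau,-\tau)\big).$$

The runner goes from $\Gamma(0)$ to $\Gamma(1/2)$. The workspace is the union of the hall, the *tube* $\Gamma+Q$, and two closed cubes of side 4 centered at the ends of the track.

This input is solvable. While the runner follows $\Gamma$, translate all the bystanders together so that their $u$-coordinates equal $-2/3$ times those of the runner. This keeps them in the hall, at $\ell_\infty$-distance at least $2.5$ from the runner. Afterwards translate them together to their targets. We also have $L^*\le3N+O(R\,3^n)=O(6^n)$.

*Free positions.* We claim that a free position $(\xi,v)$ with $|w_1|\le20$ lies in $H\times[-1,1]^2$ or on the track. The closed cube at this position is contained in the union of the hall and the tube, so $\|v\|_\infty\le1$.

Suppose that $\xi\notin H$, and that its $j$th coordinate is out of range. Then one facet of the cube, orthogonal to the $j$th axis, misses the hall and so lies in the tube. The projection of the tube to the $v$-plane lies in the strip $|v_1+v_2|\le2$. The projection of the facet is the whole square $v+[-1,1]^2$. Hence $v=(\tau,-\tau)$ for some $\tau$.

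A point whose last two coordinates are $v+(1,1)$ can lie in $\Gamma(\tau')+Q$ only if $\tau'=\tau$. So all such points of the facet lie in $\Gamma(\tau)+Q$. It follows that $\xi$ agrees with $\xi(\tau)$ in every coordinate except possibly the $j$th. One of these other coordinates is also out of range. Repeating the argument with it gives $\xi=\xi(\tau)$, which proves the claim.

*The lower bound.* The box $H\times[-1,1]^2$ and the track are disjoint compact sets. By continuity, the bystanders never leave this box. Likewise, the runner stays on the track from its last visit to $w_1=-20$ before it first reaches $w_1=20$ until it gets there. Its parameter $\tau=v_1$ varies continuously, so it completes the $R$ laps. Thus there are $R$ time intervals with disjoint interiors, in each of which it visits every checkpoint.

Consider a bystander at the beginning of one of these intervals. Its position is within $\ell_\infty$-distance $1.85$ of a position that the runner takes during the interval; in the $v$-coordinates the difference is at most $1.5$. So the bystander moves at least $0.15$ during the interval. The total length is therefore at least $0.15\,RN=\Omega(8^n)$, which is $\Omega((4/3)^n)\cdot L^*$. ∎

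## 6 Conclusions and Further Research

For ball robots with revolving areas, avoiding collisions costs only an absolute constant factor in total length. To achieve this, the robots must be allowed to wait away from their start and target positions.

The true constant is presumably much smaller than ours, and it would be interesting to find a moderate one, or a deterministic polynomial-time algorithm with a dimension-free ratio. Our proof uses the number 3 in (1) to obtain the separation $2\sqrt2$. We do not know how far this number can be lowered, for example toward the setting of [4], before the price becomes unbounded in $d$. Finally, balls and cubes behave in opposite ways, which raises the question of which $\ell_p$-balls admit a dimension-free bound.
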